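\documentclass{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1.2in]{geometry}
\newcommand{\exEnd}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\title{Lifted Variable Elimination:\\
Completeness for 2-Logvar Models without Group Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted variable elimination (LVE) is complete for 2-logvar models: for a fixed
model, ground query and ground evidence, its operators can be scheduled to run
in time polynomial in the domain sizes. Taghipour et al.\ proved this by
introducing a new operator, group inversion. We give a simpler proof, which
eliminates one object at a time. It needs no permutation groups, no counting of
pairs and no multinomial coefficients. It also shows that the theorem remains
true when group inversion and two other operators are removed from the
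algorithm. The price is a linear, instead of constant, number of lifted
operations.
\end{abstract}

\section{Introduction}

A probabilistic logical model describes a large graphical model by a few
templates that are repeated over a domain of objects. Lifted variable
elimination (LVE) computes marginals by working on the templates
themselves~\cite{Apsel,Braz,Milch,Poole03}. The aim is \emph{domain-lifted}
inference, whose cost grows polynomially with the number of objects while the
templates, the query and the evidence stay fixed.

Van den Broeck~\cite{VdB} reached this aim for weighted first-order model
counting (WFOMC) on models with two logical variables per formula. Taghipour,
Fierens, Van den Broeck, Davis and Blockeel~\cite{T12,T13} proved the
corresponding theorem for LVE. Their algorithm, C-FOVE$^+$, extends
C-FOVE~\cite{Milch} with the conversions of Apsel and Brafman~\cite{Apsel} and
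with a new operator, \emph{group inversion}. For WFOMC, the standard proof
today is the closed formula of Beame et al.~\cite{Beame}; see, for instance,
\cite{Toth26,Zheng}. The last two proofs share a plan: treat all unordered
pairs of objects at once, count the pairs of each kind, and count the
assignments that have a given histogram.

We prove the theorem of Taghipour et al.\ without any of these three steps. Our
schedule removes the objects one by one. Once an object is split off, the
templates that mention it have at most one logical variable, and the elementary
LVE operators dispose of them. We never need a formula for the intermediate
results; we only check that the model returns to the same shape. As
in~\cite{T12}, the result concerns an explicit schedule of operators, not a
particular heuristic for choosing them.

Splitting off one object is the idea of Van den Broeck's \emph{domain
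recursion}~\cite{VdB,Kazemi}, and the recurrence that our schedule evaluates is
the transpose of one due to T\'oth and Ku\v{z}elka~\cite{TK}. Our contribution
is the observation that this recursion is already a run of LVE, made of
operators older than group inversion. To our knowledge, it has not been noted
before that completeness holds without that operator.

Sections~\ref{sec:rep} and~\ref{sec:lve} fix the notation and justify every
operator that we use. Section~\ref{sec:object} shows how to eliminate one
object. Section~\ref{sec:complete} derives completeness and compares the proof
with earlier ones, and Section~\ref{sec:concl} concludes.

\section{Representation}
\label{sec:rep}

We use the formalism of~\cite{T12}, and shorten logical variable to
\emph{logvar} and random variable to \emph{randvar}. A logvar $X$ has a finite
domain $D(X)$ of constants, also called objects. An \emph{atom} is a predicate,
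of any arity, applied to logvars and constants. A ground atom is a randvar,
with values in the finite range of its predicate.

A \emph{parfactor} $\forall\mathbf L:C.\,\phi(\mathcal A)$ consists of a set
$\mathbf L$ of logvars, a constraint $C$, a list $\mathcal A$ of atoms whose
logvars lie in $\mathbf L$, and a real-valued table $\phi$, the
\emph{potential}. The constraint is a conjunction of inequalities $X\ne t$,
with $t$ a logvar or a constant. We write $X\in S$ for the inequalities that
exclude $D(X)\setminus S$. Each substitution of constants for $\mathbf L$ that
satisfies $C$ gives one ground factor, a \emph{grounding}. A parfactor without
logvars is simply a \emph{factor}.

A \emph{model} is a finite collection of parfactors. Its \emph{weight} is the
product of all their groundings, and its distribution is the normalized weight.
It is a \emph{2-logvar model} if $|\mathbf L|\le2$ in every parfactor. We enter
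ground evidence as one $0/1$ factor per observation. A ground query is then
answered by summing the weight over all non-query randvars and normalizing.

During inference, factors may also have \emph{counting formulas}
$\#_{X\in S}[J(X)]$ as arguments~\cite{Milch}. Here $X$ is bound. The value of
the formula is the \emph{histogram} $h$ given by
$h(s)=|\{b\in S:J(b)=s\}|$. We write $h+e_s$ for $h$ with its entry at $s$
increased by one.

Throughout, repeated arguments of a parfactor are merged, and parfactors
without groundings are deleted, as are counting formulas over the empty set.
An operation that has nothing to act on is skipped.

\section{Lifted Variable Elimination}
\label{sec:lve}

LVE rewrites the model with operators until only the query remains. We need six
of them, in the special cases stated below. The first five belong to
C-FOVE~\cite{Milch} and the last is from~\cite{Apsel}. Sum-out sums the weight
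over some randvars, and the others preserve the weight.

\textbf{Splitting.} A parfactor is replaced by two copies, one with $t$
substituted for $X$ and one with the added constraint $X\ne t$. This only
partitions its groundings.\footnote{If two domains overlap without being equal,
preprocessing also splits into the cases $X\in S$ and $X\notin S$, as
in~\cite{JAIR}. The proof in~\cite{T12} starts from a model on which such
preprocessing (shattering) has been done.}

\textbf{Expansion.} For $a\in S$, the argument $\#_{X\in S}[J(X)]$ of a factor
is replaced by the two arguments $J(a)$ and $\#_{X\in S\setminus\{a\}}[J(X)]$.
When these have values $s$ and $h$, the old argument has value $h+e_s$, and we
read the old table there.

\textbf{Multiplication.} Parfactors with the same logvars and constraint are
replaced by one parfactor, whose potential is their pointwise product.

\textbf{Sum-out (ordinary inversion).} Let $A$ be an atom of a parfactor with
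potential $\phi$. Suppose that each instance of $A$ occurs exactly once among
the arguments of all groundings of the model, and is not counted by a counting
formula. Then $\phi$ is replaced by $\sum_A\phi$. This is the distributive law
$\sum_{v_1,\dots,v_k}\prod_i f_i(v_i)=\prod_i\sum_{v_i}f_i(v_i)$.

\textbf{Counting conversion.} A parfactor
$\forall Y\in S.\,\phi(\mathcal Z,J(Y))$, with $\mathcal Z$ ground, is replaced
by the factor $\psi(\mathcal Z,\#_{Y\in S}[J(Y)])$, where
$\psi(z,h)=\prod_t\phi(z,t)^{h(t)}$ and $0^0=1$. This collects equal terms in
the product of the groundings. If the argument $J(Y)$ is absent, the result is
just $\phi^{|S|}$.

\textbf{Joint conversion.} Let $A_1(X),\dots,A_k(X)$ be atoms whose instances
over $S$ are distinct randvars. Suppose that these randvars enter the model
only through these atoms, with a logvar ranging over $S$. Then each $A_i(X)$ is
replaced by one new atom $J(X)$, whose value is the tuple
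$(A_1(X),\dots,A_k(X))$, and each potential reads the components it needs. This
is a bijective recoding of the assignments. (The operator in~\cite{Apsel} joins
two atoms; we apply it repeatedly.)

\section{Eliminating One Object}
\label{sec:object}

\subsection{Principle}

Consider the kind of parfactor for which group inversion was designed:
\[
\forall X,Y:X\ne Y.\ \phi\bigl(J(X),F(X,Y),F(Y,X),J(Y)\bigr).
\]
Ordinary sum-out does not apply, because $F(X,Y)$ and $F(Y,X)$ represent the
same randvars. But for a fixed object $a$, the atoms $F(a,Y)$ and $F(Y,a)$ with
$Y\ne a$ represent \emph{disjoint} sets of randvars. So we split off the cases
$X=a$ and $Y=a$, multiply the two pieces, and sum out both atoms in the
ordinary way. This leaves $\forall Y\ne a.\,\rho(J(a),J(Y))$, where
\[
\rho(s,t)=\sum_{u,v}\phi(s,u,v,t)\,\phi(t,v,u,s).
\]
Suppose that the objects eliminated earlier have left a factor $\mu$ on the
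histogram of $J$ over the current objects. Summing out $J(a)$ then gives
\begin{equation}
\label{eq:rec}
\mu'(h)=\sum_s\mu(h+e_s)\prod_t\rho(s,t)^{h(t)},
\end{equation}
a factor on the histogram of the objects other than $a$. We are back where we
started, with one object fewer. Beginning with $\mu=1$ and repeating until no
object is left yields the normalization constant.

\subsection{The Elimination Round}

We now state this step in general. Suppose that the objects are divided into
\emph{named} and \emph{anonymous} ones, and that the anonymous ones are
partitioned into \emph{blocks}. Each block $B$ has a unary predicate $J_B$. A
\emph{global} is a ground atom all of whose constants are named.

Let $R$ be a set of anonymous objects, those that remain. A parfactor is
\emph{regular over $R$} if
\begin{enumerate}
\item[(i)] it has at most two logvars, each ranging over a set $B\cap R$ with
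$B$ a block, and the only further constraint is that two logvars take different
values; and
\item[(ii)] each argument is a global, a \emph{state} $J_B(X)$ with $X$ ranging
over $B\cap R$, or a \emph{link}, that is, an atom that contains two different
logvars and otherwise only named constants.
\end{enumerate}
A \emph{message over $R$} is a factor whose arguments are globals or counting
formulas $\#_{X\in B\cap R}[J_B(X)]$.

\textbf{Input.} A model that consists of regular parfactors and one message,
all over $R$, and an object $a\in R$. Let $B_0$ be the block of $a$, and let
$R'=R\setminus\{a\}$.

\textbf{Round.}
\begin{enumerate}
\item \emph{Split.} Split each regular parfactor on $X=a$, for each of its
logvars $X$ that can take this value. Call the copies in which $a$ was
substituted \emph{pieces}. If a piece still has a logvar, rename it $Y$. Expand
the message on $a$.
\item \emph{Sum out the links.} For each block $B$, multiply the pieces with
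$Y\in B\cap R'$ into one parfactor $g_B$. Sum out each of its arguments that
contains both $a$ and $Y$.
\item \emph{Count.} Apply counting conversion to each $g_B$.
\item \emph{Sum out the state.} Multiply the resulting factors, the pieces
without logvars, and the message. Sum out $J_{B_0}(a)$ from the product.
\end{enumerate}

\begin{theorem}
\label{thm:round}
On such an input, every operation of the round is applicable. The round sums
out only randvars that mention $a$. It leaves one message over $R'$, and at
most one regular parfactor over $R'$ for each regular parfactor of the input.
\end{theorem}

\emph{Proof.} By (i), two logvars cannot both equal $a$. So Step~1 turns a
regular parfactor into its restriction to $R'$, whose groundings do not mention
$a$, and at most two pieces. The logvar of a piece, if any, ranges over some
$B\cap R'$. After the expansion, every counting formula is also over some
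$B\cap R'$.

In Step~2, the arguments of $g_B$ are among the globals, $J_{B_0}(a)$,
$J_B(Y)$, and the former links. Write $A(a,Y)$ for a former link, whatever the
positions of $a$ and $Y$ in it. An instance $A(a,b)$ mentions two anonymous
objects, one of which is $a$. It is therefore not a global or an instance of a
state, it is not counted, and it does not occur in the restricted parfactors.
So it can occur only as an instance $A'(a,b')$ of a former link in some
$g_{B'}$. Comparing the anonymous objects gives $b'=b$, hence $B'=B$. Replacing
$b$ by $Y$ then gives $A'=A$. Thus $A(a,b)$ occurs exactly once, and sum-out
applies.

Now $Y$ can occur in the arguments of $g_B$ only in $J_B(Y)$, so Step~3
applies. The product in Step~4 is the only parfactor left that can mention $a$,
and no counting formula counts $J_{B_0}(a)$, so this randvar can be summed out.
The arguments that remain are globals and counting formulas over the sets
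$B\cap R'$. The result is a message over $R'$. \exEnd

\section{Completeness Results}
\label{sec:complete}

We use the definitions of~\cite{VdB,T12}. The parfactors, the query and the
evidence are fixed, and only the domains vary. Let $n$ be the number of objects
in their union. Constants in $O(\cdot)$ do not depend on the domains.

\begin{definition}[Domain-lifted]
An inference algorithm is \emph{domain-lifted} for a model, query and evidence
if its running time on them is bounded by a polynomial in the domain sizes.
\end{definition}

\begin{definition}[Completeness]
An algorithm is \emph{complete} for a class of models if it is domain-lifted
for each model of the class, with any ground query and ground evidence.
\end{definition}

The outer loop of C-FOVE$^+$ leaves the choice of operators open. Like the
original proof, ours supplies that choice (see also
Appendix~\ref{app:eager}).

\subsection{Main Result: Completeness for 2-Logvar Models}

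\begin{theorem}
\label{thm:main}
C-FOVE$^+$, with the schedule below, is complete for 2-logvar models. The
schedule uses only the operators of Section~\ref{sec:lve}. In particular, it
uses no group inversion, no just-different counting conversion, and no sum-out
of a counting formula.
\end{theorem}

\emph{Proof.} Call an object named if it is written in an atom or constraint of
the model, in the query or in the evidence. Put two anonymous objects in the
same block if they belong to the same logvar domains. There are $O(1)$ named
objects and $O(1)$ blocks. Let $R$ be the set of all anonymous objects.

\emph{Shatter} (as in~\cite{Poole11}). Split each parfactor according to the
named object or the block in which each logvar takes its value. If two logvars
fall in the same block, split also on their equality. The original constraint
compares logvars only with each other and with named objects, so in each case
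it holds always or never. We obtain $O(1)$ parfactors, all satisfying~(i).

\emph{Join.} For each block $B$, let $A_1(X),\dots,A_k(X)$ be, up to renaming,
the arguments that contain exactly one logvar, ranging over $B$. Examples are
$P(X)$, $F(X,X)$, and $F(c,X)$ with $c$ named. For $b\in B$, the only anonymous
object in $A_i(b)$ is $b$, and replacing $b$ by $X$ recovers $A_i(X)$. So these
randvars are distinct and are instances of no other argument, and we may join
the $A_i(X)$ into $J_B(X)$. Now every parfactor is regular over $R$.

\emph{Eliminate.} Start with the constant message $1$, and apply
Theorem~\ref{thm:round} to each anonymous object in turn. No query randvar is
summed out, since these are globals. When $R$ is empty, only $O(1)$ factors on
$O(1)$ globals remain. Multiply them, sum out the non-query globals, and
normalize.

\emph{Complexity.} There are at most $n$ rounds, each of $O(1)$ operations.
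The atoms of a parfactor are built from $O(1)$ predicates, the named objects,
the current object $a$ and two logvars. So there are $O(1)$ of them, each with
a range of size $O(1)$. A parfactor also has at most one counting formula per
block $B$, with at most $(n+1)^{|range(J_B)|}$ values. Every table therefore
has $O(n^d)$ entries, where $d=\sum_B|range(J_B)|=O(1)$. Each entry takes
$O(n)$ arithmetic operations, and each constraint lists $O(n)$ objects. The
total time is polynomial in $n$. \exEnd

For rational potentials the bound is polynomial in bit operations as well
(Appendix~\ref{app:bits}).

\subsection{Relation to Earlier Proofs}

\textbf{The original proof.} The argument in~\cite{T12} also uses shattering
and joint conversion. Its core consists of three further operators. Group
inversion closes a set of permutations under composition and takes a root of a
potential; its correctness is a separate theorem, about independent and
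isomorphic groups of factors. Just-different counting conversion counts the
pairs of distinct objects with given values. The sum-out of a counting formula
counts the assignments with a given histogram. In our proof, a loop that splits
on one object and substitutes $h+e_s$ replaces all three.

\textbf{The closed formula.} Beame et al.~\cite[Appendix~C]{Beame} express the
weighted model count of a universal two-variable sentence as
\[
\sum_{h}\binom{n}{h}\prod_s w_s^{h(s)}\,\rho(s,s)^{\binom{h(s)}{2}}
\prod_{s<t}\rho(s,t)^{h(s)h(t)},
\]
where $s,t$ run over \emph{cells}, which correspond to the values of our
states, and $w_s$ is the weight of a cell. The derivation uses the symmetry of
$\rho$, the two kinds of pair count, and the multinomial coefficient. Our proof
uses none of these. The formula also leaves open whether LVE can carry out the
computation, which is what Theorem~\ref{thm:main} asserts. Its direct
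translation into LVE leads back to the three operators above.

\textbf{Recursion on the domain.} In~\cite{VdB,Kazemi}, domain recursion is an
extra inference rule. For 2-logvar models, Theorem~\ref{thm:round} shows that
LVE needs no extra rule for it. The closest computation to ours is the
IncrementalWFOMC algorithm~\cite{TK}, whose table is indexed by the histogram
of the objects \emph{already processed}. Equation~\eqref{eq:rec} is the
transposed recurrence, indexed by the objects \emph{not yet processed}. This
makes the table a factor on randvars that are still in the model, so each
update is variable elimination and needs no correctness argument of its own.

\textbf{Cost.} Our schedule performs $O(n)$ lifted operations, where that
of~\cite{T12} performs $O(1)$. It also splits on objects that the query and
evidence do not mention. The splitting operator permits this, but we make no
claim that the greedy heuristic of~\cite{Milch} would choose it.

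\section{Conclusion}
\label{sec:concl}

Completeness of LVE for 2-logvar models follows from one invariant: after an
object is eliminated, the model consists of the same parfactors on a smaller
domain and one factor on histograms. On these models, group inversion reduces
the number of lifted operations, but polynomial time is possible without it.

\appendix
\section*{Appendix}

The two remarks below supplement Theorem~\ref{thm:main} and are not used in its
proof.

\section{Eager Sum-Out}
\label{app:eager}

The outer loop displayed in~\cite{T12} performs a sum-out whenever one is
available, although the proof given there postpones some. Our time bound
survives if, after shattering, additional sum-outs of non-query randvars are
inserted anywhere in the schedule. (Roots now count as arithmetic operations.)

Such a sum-out changes one parfactor and keeps its logvars and constraint. It
deletes arguments. A group inversion may also add copies of the other arguments
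with the two logvars exchanged, but only if both range over the same set. In
either case the arguments remain of the kinds allowed at that point of the
proof. Our checks of applicability and our bound on the tables use only the
constraints and the kinds of arguments, so they still hold. Each inserted
sum-out takes polynomial time and removes at least one of the $O(n^2)$
randvars. The total time remains polynomial.

\section{Exact Arithmetic}
\label{app:bits}

Until the final normalization, the schedule of Theorem~\ref{thm:main} only adds
and multiplies. If the input potentials are rational, scale them to integers,
which does not change the distribution. The rounds do not alter the potentials
of the regular parfactors. Hence the entries of each $g_B$ have $O(1)$ bits
after Step~2 and $O(n)$ bits after Step~3. The entries of the message thus gain
$O(n)$ bits per round, and all numbers in the computation have $O(n^2)$ bits.

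\end{document}
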